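# Time-optimal five-axis CNC interpolation along regular spline tool paths at a cost polylogarithmic in the accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, the continuous time-optimal velocity planning problem for five-axis machining is treated without a grid. The tool path is a rational spline whose derivative vanishes neither in machine nor in workpiece coordinates. For $C^1$ paths under confined feedrate, chord error, and acceleration, we compute a velocity curve that is exactly feasible and time-optimal within a factor $1+\varepsilon$. The bit complexity is linear in the number of spline pieces, and polynomial in $\log(1/\varepsilon)$, the degree, the range of the rotary angles, and the bit size of the data and of a lower bound for these derivatives. Under confined jerk as well, we prove that every optimal motion along a regular, piecewise analytic $C^2$ path consists of finitely many closed-form arcs. Hence, for each fixed $C^2$ spline instance, the global optimum of this nonconvex problem is also approximated at a cost polylogarithmic in $1/\varepsilon$. Here the exponent depends on the number of arcs, for which no a priori bound is obtained.

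**Keywords** Time-optimal interpolation · Velocity planning · Jerk constraint · Chattering · Bit complexity

## 1 Introduction

Once the tool path of a computer numerical control (CNC) program is fixed, the machining time is decided by the velocity along it. This leads to a minimum time problem with bounds on the feedrate, the chord error, and the acceleration and jerk of each axis. Earlier work is of three kinds: phase space methods, grid methods, and results on the structure of the optimal motion.

Phase space methods join extremal trajectories at switching points [2]. For three-axis polynomial paths under confined acceleration, Timar et al. [3] gave these trajectories in closed form, and Yuan et al. [4] added the chord error. We know of no bit complexity bound for such methods, and on a five-axis machine the feedrate and chord error limits are transcendental. Under confined jerk, the algorithms of [5–7] are not guaranteed to find the global optimum.

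Grid methods sample the path at $N$ points. Fan et al. [1] reduced the five-axis problem under confined acceleration to a linear program solvable in $O(N^{3.5})$ arithmetic operations. They treated jerk by a conservative linearization with no error bound. Acceleration grids can be solved in $O(N)$ operations [8–10], with convergence as $N\to\infty$ [9, 11]. For jerk, Consolini and Locatelli [12] gave a convex relaxation that is exact under additional conditions. Chen and Ding [13] gave a solver with $O(N)$ cost per iteration and an a posteriori optimality test for the discretized problem. However, a curve that is linear between grid points needs $N=\Omega(\varepsilon^{-1/2})$ for pointwise accuracy $\varepsilon$, even on a parabola (Section 3.4). A cost linear in $N$ is then exponential in the number of correct digits.

As to structure, the optimal motion under confined jerk is bang-bang-singular [6]. This does not exclude chattering, that is, infinitely many switches. Wang et al. [14] excluded chattering for a single axis with constant bounds, and showed that it does occur one order higher. For curved paths, Pham and Pham [7] analyzed singular points, and left open the tangent switching points and the interaction of constraints of different orders.

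In this paper, both parts of [1] are improved, for paths that are regular in the sense of Section 2.1.

Under confined acceleration, the continuous problem on a $C^1$ rational spline is solved to relative accuracy $\varepsilon$, with exact feasibility, in
$$n\,\bigl(dL\Theta\log(1/\varepsilon)\bigr)^{O(1)}$$
bit operations (Theorem 3.3). Here $n$ is the number of pieces, $d$ is the degree, $\Theta$ bounds the rotary angles, and $L$ measures bit size and regularity.

Under confined jerk, we prove that optimal motions along piecewise analytic $C^2$ paths never chatter (Theorem 4.1). No genericity is assumed: axes may reverse, several constraints may be active together, and the motion may stop. For rational splines this gives an algorithm of cost $(CK\log(1/\varepsilon))^{O(K)}$, with $C$ depending on the instance. Its output is exactly feasible, and is globally optimal within $1+\varepsilon$ once $K$ reaches a threshold $K^*$ (Theorem 4.8). Unlike a grid size, $K^*$ does not depend on $\varepsilon$. We do not bound $K^*$, so this second algorithm has a convergence rate but no stopping rule. Both algorithms are complexity results, and we report no simulation.

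Several tools are borrowed. Closed-form arcs come from [3, 6], the two sweeps from [8–10], and time dilation from [15]. Ordering analytic germs to exclude switching is in the spirit of Sussmann [16]. The main new step is the exchange argument of Lemma 4.6.

The paper proceeds as follows. Section 2 gives the constraints and the model of computation. Sections 3 and 4 treat confined acceleration and confined jerk. Section 5 discusses the choice of $K$, and Section 6 concludes.

## 2 Kinematic and chord error constraints

### 2.1 The tool path and the constraints

We use the model of [1]. The tool path in machine coordinates is $\eta(u)=(x,y,z,\theta_1,\theta_2)$, $u\in[0,1]$, and $\sigma,\tau$ denote any of its five coordinates. The path $r(u)$ in workpiece coordinates is a polynomial of bounded degree in $x,y,z,\sin\theta_i,\cos\theta_i$. Primes are derivatives in $u$, and dots are derivatives in time.

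Throughout, $[0,1]$ is divided into $n$ pieces, $\eta$ is analytic on each closed piece, and the path is *regular*: $\eta'\ne0$ and $r'\ne0$ everywhere. By the chain rule,
$$\ddot\tau=\tau'\ddot u+\tau''\dot u^2,\qquad \dddot\tau=\tau'\dddot u+3\tau''\dot u\ddot u+\tau'''\dot u^3. \tag{1}$$
In terms of $q(u)=\dot u^2$, these become
$$\ddot\tau=\tfrac12\tau'q'+\tau''q,\qquad \dddot\tau=\tfrac12\sqrt q\,D_\tau q,\qquad D_\tau q=\tau'q''+3\tau''q'+2\tau'''q. \tag{2}$$
The axis constraints, with positive constants $A_\tau,J_\tau$, are
$$|\ddot\tau|\le A_\tau, \tag{3}$$
$$|\dddot\tau|\le J_\tau. \tag{4}$$
Let $V_m$ be the feedrate bound, $\delta_m$ the chord error bound, and $T_s$ the sampling period. The constraints (12) and (14) of [1] together read
$$q\le h:=\max(g_1,g_2)^{-1/2},\qquad g_1=\frac{|r'|^4}{V_m^4},\quad g_2=\frac{T_s^4\,|r'\times r''|^2}{64\,\delta_m^2\,|r'|^2}. \tag{5}$$
At a knot, both one-sided values of $h$ apply.

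### 2.2 The input and the model of computation

For the algorithms, $\eta$ is a *rational spline*: on each piece, its coordinates are rational functions of degree at most $d$. All knots, coefficients, and machine parameters are rational numbers of at most $L\ge2$ bits, so $\log n=O(L)$. We take $L$ so large that $|\eta'|,|r'|\ge2^{-L}$, and $\Theta\ge1$ with $|\theta_i|\le\Theta$. These bounds are part of the input. The accuracy is $\varepsilon\in(0,1/2]$, and "poly" means $(dL\Theta\log_2(1/\varepsilon))^{O(1)}$.

We use two results on first-order formulas over the reals.

**Fact A** [17, 18]. For formulas with a bounded number of variables, quantifier elimination and the computation of real algebraic sample points take time polynomial in the length of the formula, with polynomials written densely. The resulting numbers have polynomial degree and bit size. In particular, they can be approximated in polynomial time. If the length is poly, their nonzero values and differences have modulus between $2^{-\rm poly}$ and $2^{\rm poly}$.

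**Fact B** [18, Chaps. 13, 14]. Let $F(X,Y)$ be a Boolean combination of $s$ polynomial inequalities of degree at most $D$ with $B$-bit integer coefficients, where $X\in\mathbb R^k$ and $Y\in\mathbb R^2$. Then $\exists X\,\forall Y\,F$ can be decided, and an algebraic witness computed, in $(sD)^{O(k)}B^{O(1)}$ bit operations.

## 3 Optimal velocity planning under acceleration constraint

In this section, the path is $C^1$ and (4) is not imposed.

### 3.1 Formulation of the problem

A Lipschitz function $q\ge0$ on an interval is *feasible* if it satisfies (5), and (3) almost everywhere (a.e.). The problem is
$$\min\int_0^1 q^{-1/2}\,du\quad\text{over feasible $q$ with } q(0)=q(1)=0. \tag{6}$$
Since $\eta'\neq0$, the feasible functions are uniformly Lipschitz. They are closed under maxima, uniform limits, and multiplication by $\lambda\in[0,1]$. So if any feasible function has given end values, there is a greatest one. In particular, the solution $q^*$ of (6) is pointwise maximal, as is well known.

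### 3.2 Cell decomposition of the problem

Suppose that $g_1,g_2$ are rational functions of size poly on each piece. The algorithm will arrange this. On a given piece, ignore the constant axes. Where no $\tau'$ vanishes, put $\kappa_\tau=\tau''/\tau'$ and
$$\alpha_\tau=-\frac{2A_\tau}{|\tau'|}-2\kappa_\tau q,\qquad \beta_\tau=\frac{2A_\tau}{|\tau'|}-2\kappa_\tau q.$$
Then (3) says $\alpha(u,q)\le q'\le\beta(u,q)$, where $\alpha=\max\alpha_\tau$ and $\beta=\min\beta_\tau$. Using the pairs with $\kappa_\sigma\ne\kappa_\tau$, define
$$H=\min\left\{h,\ \min_{\sigma,\tau}\frac{A_\tau/|\tau'|+A_\sigma/|\sigma'|}{|\kappa_\tau-\kappa_\sigma|}\right\},\qquad S_{\sigma\tau}=\frac{A_\tau/|\tau'|-A_\sigma/|\sigma'|}{\kappa_\tau-\kappa_\sigma}.$$
Feasible functions satisfy $q\le H$, and $\alpha<\beta$ when $0\le q<H$. For these pairs, $\beta_\sigma=\beta_\tau$ exactly on $q=S_{\sigma\tau}$, and $\alpha_\sigma=\alpha_\tau$ exactly on $q=-S_{\sigma\tau}$.

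By Fact A, each piece can be cut in poly time into *cells* in whose interiors the following hold, with zero counted as a sign.

1. All $\tau'$, $\kappa_\tau-\kappa_\sigma$, and $A_\tau|\sigma'|-A_\sigma|\tau'|$ have constant sign.
2. $H$ is given by a single analytic formula.
3. For each $\Gamma\in\{H,\pm S_{\sigma\tau}\}$, both $\Gamma'-\alpha(u,\Gamma)$ and $\Gamma'-\beta(u,\Gamma)$ have constant sign.

**Lemma 3.1** *On a cell, the greatest feasible function $p$ with given end values consists of at most 45 arcs. Each has the form $p=H$ or $p=(\mathrm{const}\pm2A_\tau\tau)/\tau'^2$.*

*Proof* If $\alpha(u,H)\le H'\le\beta(u,H)$, maximality gives $p=H$ between any two contacts with $H$. Otherwise, $H-p\ge0$ would be strictly monotone near an interior contact, so there is none. Thus $\{p<H\}$ has at most two components in the open cell.

Take close points $u_1<u_2$ in one component. Solve $F'=\beta(u,F)$ forward from $(u_1,p(u_1))$ and $B'=\alpha(u,B)$ backward from $(u_2,p(u_2))$. Both solutions stay below $H$, and they are at least $p$ by comparison. So $\min(F,B)$ is feasible with the same end values as $p$, and equals $p$ by maximality. At a zero of $F-B$, its derivative is $\beta-\alpha>0$. Hence $p$ follows first $\beta$ and then $\alpha$, locally and therefore on the whole component. Either stretch may be empty.

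Consider a stretch with $p'=\beta(u,p)$, and let $S=S_{\sigma\tau}$. If $S'-\beta(u,S)\neq0$, then $p-S$ crosses all its zeros in the same direction, so it has at most one. Otherwise, by uniqueness, $p-S$ vanishes everywhere or nowhere. After at most ten cuts, all $\beta_\sigma-\beta_\tau$ therefore have constant sign along $p$. On each part, one axis satisfies $(\tau'^2p)'=\pm2A_\tau\tau'$. The same holds for $\alpha$, and the total is at most $4\cdot11+1$. □

### 3.3 Velocity planning based on the cell decomposition

Let $0=u_0<\dots<u_M=1$ be the ends of the cells. Then $M\le n\cdot{\rm poly}$, and each cell has length at least $2^{-\rm poly}$. Let $R_i$ be the compact set of pairs of end values of feasible functions on $[u_{i-1},u_i]$. Define
$$\Phi_i(\xi)=\max\{\xi_2:(\xi_1,\xi_2)\in R_i,\ \xi_1\le\xi\},\qquad \Psi_i(\xi)=\max\{\xi_1:(\xi_1,\xi_2)\in R_i,\ \xi_2\le\xi\}.$$

A function with at most 45 arcs has boundedly many types and real parameters. Its continuity, feasibility, and end values are first-order conditions, and so is dominating every other such function. By Lemma 3.1 and Fact A, we can evaluate $\Phi_i$ and $\Psi_i$, and find the greatest function with given end values, in poly time for rational arguments of size poly.

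**Algorithm 3.2 (VPA_CD)**

**Input:** A regular $C^1$ rational spline, the machine parameters, and $\varepsilon$.

**Output:** A feasible function $q$ for (6), in closed form with real algebraic parameters.

1. Replace sine and cosine by Taylor polynomials to get rational $\tilde g_1,\tilde g_2$ whose limit $\tilde h$ satisfies $(1-\varepsilon/3)h\le\tilde h\le h$. Use $\tilde h$ from now on.
2. Compute the cells.
3. Put $f_0=b_M=0$. Compute $f_i=\Phi_i(f_{i-1})$ and $b_{i-1}=\Psi_i(b_i)$, rounding each value down to a rational with relative error at most $\rho=2^{-\rm poly}$.
4. Put $\xi_i=(1-\varepsilon/3)\min(f_i,b_i)$. On each cell, output the greatest feasible function with end values $\xi_{i-1},\xi_i$.

**Theorem 3.3** *For a regular $C^1$ rational spline, Algorithm 3.2 returns a feasible $q$ with $(1-\varepsilon)q^*\le q\le q^*$ on $[0,1]$. Its machining time is at most $1+\varepsilon$ times the optimum. The algorithm uses $n(dL\Theta\log(1/\varepsilon))^{O(1)}$ bit operations.*

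*Proof* By Fact A, $\eta,\eta',\eta''$ are bounded by $2^{\rm poly}$. Taylor polynomials of degree $O(\Theta+\ell)$ approximate sine and cosine on $[-\Theta,\Theta]$, with two derivatives, within $2^{-\ell}$. Since $|r'|\ge2^{-L}$, the resulting error in $g_i$ is $2^{{\rm poly}-\ell}$, while $g_1\ge2^{-\rm poly}$. So $\ell={\rm poly}$ and a slight rescaling accomplish step 1. The optimum $\tilde q$ for $\tilde h$ satisfies $(1-\varepsilon/3)q^*\le\tilde q\le q^*$.

Suppose first that there is no rounding. By induction and scaling, the values at $u_i$ of feasible functions on $[0,u_i]$ that start from zero fill $[0,f_i]$. The same holds backward for $b_i$. Hence $\tilde q(u_i)=\min(f_i,b_i)$.

The map $\Phi_i$ is nondecreasing, and $\Phi_i(\lambda\xi)\ge\lambda\Phi_i(\xi)$ for $\lambda\in[0,1]$. The same is true of $\Psi_i$. So rounding loses at most a factor $(1-\rho)^M$, and
$$\xi_i=\omega_i\tilde q(u_i),\qquad 1-\varepsilon/3-M\rho\le\omega_i\le1-\varepsilon/3.$$
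Let $\omega$ interpolate the $\omega_i$ linearly. By (2), the axis accelerations of $\omega\tilde q$ have modulus at most
$$(1-\varepsilon/3)A_\tau+\tfrac12|\tau'\omega'|\tilde q\le(1-\varepsilon/3)A_\tau+2^{\rm poly}M\rho .$$
Choose $\rho$ so that this is at most $A_\tau$ and $M\rho\le\varepsilon/3$. Then $\omega\tilde q$ is feasible. Thus step 4 is well defined, and its output is at least $\omega\tilde q\ge(1-\varepsilon)q^*$. The time bound follows from $(1-\varepsilon)^{-1/2}\le1+\varepsilon$.

Finally, $cu$ and $c(1-u)$ are feasible for some $c=2^{-\rm poly}$. So all nonzero $f_i,b_i$ lie between $2^{-\rm poly}$ and $2^{\rm poly}$, and need only poly bits. Each cell therefore costs poly operations. □

### 3.4 An illustrative example

Take the parabola $\eta=(u+u^2/2,u,0,0,0)$ with $A_x=1$, $A_y=2$, and $h\ge1$. Only the $x$-axis is saturated, and
$$q^*=\min\{1-(1+u)^{-2},\ 4(1+u)^{-2}-1\}.$$
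On $[0,1/2]$ we have $q^*\le1$ and $(q^*)''<-1$. A function with $N$ linear segments is linear on a subinterval of $[0,1/2]$ of length $1/(2N)$, where its error is at least $1/(64N^2)$. To match Theorem 3.3 it needs $N\ge1/(8\sqrt\varepsilon)$, however the grid is placed.

## 4 Velocity planning under jerk constraint with finitely many arcs

In this section, the path is $C^2$, so $h$ is continuous. Until Section 4.5, the path need not be a rational spline.

### 4.1 Formulation of the problem

A *motion* is a nondecreasing map $u$ of $[0,T]$ onto $[0,1]$ with Lipschitz second derivative and with $\dot u=\ddot u=0$ at both ends. It is *feasible* if (3)–(5) hold a.e. Let $T^*$ be the least duration of a feasible motion.

Sufficiently slow motions are feasible. By (1) and $\eta'\ne0$, feasible motions have uniformly bounded derivatives up to order three. So $T^*$ is attained, by the Arzelà–Ascoli theorem.

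A *limit arc* is a time interval on which $\dot u^2=h=g_i^{-1/2}$ for one $i$. An *axis arc* is one on which $\ddot\tau\equiv\pm A_\tau$ or $\dddot\tau\equiv\pm J_\tau$, for one axis and one sign.

**Theorem 4.1** *Along a regular, piecewise analytic $C^2$ tool path, every time-optimal motion under (3)–(5) is a finite concatenation of limit arcs and axis arcs.*

The proof occupies Sections 4.2–4.4. Small violations of the constraints will be repaired by time dilation.

**Lemma 4.2** *Let a motion of duration $T$ satisfy the constraints with $h,A_\tau,J_\tau$ multiplied by $1+\lambda\ge1$. Then $u(t/(1+\lambda))$ is feasible, and so $T^*\le(1+\lambda)T$.*

*Proof* The dilation divides $\dot u^2$ and $\ddot\tau$ by $(1+\lambda)^2$, and $\dddot\tau$ by $(1+\lambda)^3$. □

### 4.2 Points where the motion stops

**Lemma 4.3** *If an optimal motion has $\dot u(t_0)=0$ with $t_0<T^*$, then some interval $[t_0,t_0+s]$, $s>0$, is an axis arc.*

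*Proof* We have $\ddot u(t_0)=0$, by $\dot u\ge0$ or by the initial condition. Translate so that $t_0=0$ and $u(0)=0$, and write $v=\dot u$. Then $u=O(t^3)$, $v=O(t^2)$, and $\dot v=O(t)$. Change the signs of the axes so that $\tau'(0)\ge0$, and call $\tau$ *leading* if $\tau'(0)>0$.

Fix $t_1>0$ so small that on $[0,t_1]$ the motion stays in one piece, $\tau'>0$ for the leading axes, and every constrained quantity except their jerks is at most half its bound. Let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,t_1/2]$ and to 0 near $t_1$.

*The stop is isolated.* Suppose $v(s)=0$ for a small $s>0$. Delete $[0,s]$ and replace $u$ by $u-u(s)\chi$ on $[s,t_1]$. This is a motion, and it violates the constraints by $O(s^3)$. Lemma 4.2 gives $T^*\le(1+Cs^3)(T^*-s)$, which is false for small $s$. So, after decreasing $t_1$ and rechoosing $\chi$, we have $v>0$ on $(0,t_1]$.

*The jerk is maximal.* Let $s<t_1/2$. Suppose that $\dddot\tau<J_\tau$ for all axes on a set $E\subset(0,s)$ of positive measure. Shrink $E$ so that $\inf E>0$ and the slack on $E$ is bounded away from zero.

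For small $m>0$, let $t_m$ minimize $v(t)-mt$ on $[0,t_1]$. The minimum is negative, so $t_m>0$, and $t_m\to0$ as $m\to0$. Hence $m=\dot v(t_m)=O(t_m)$, and we may assume $t_m<\inf E$. Define $p$ on $[t_m,t_1]$ by
$$p^{(i)}(t_m)=-u^{(i)}(t_m)\quad(i=0,1,2),\qquad \dddot p=m\,1_E/|E|.$$
Then $-m\le\ddot p\le0$, with $\ddot p=0$ after time $s$, and $p,\dot p=O(t_ms)$. Here and below the constants do not depend on $s$, $E$, or $m$.

Delete $[0,t_m]$ and replace $u$ by $u+\chi p$. On $[t_m,t_1/2]$, the new velocity is at least $v(t)-v(t_m)-m(t-t_m)\ge0$. On $[t_1/2,t_1]$, it is positive for small $m$. So we have a motion of duration $T^*-t_m$.

For small $m$, only the jerks of leading axes can exceed their bounds. By (1), they change by $\tau'\dddot p+O(t_ms)$, because $\ddot p$ is supported in $[t_m,s]$ and occurs multiplied by a velocity $O(s)$. The term $\tau'\dddot p$ is nonnegative and supported on $E$, where the slack absorbs it for small $m$. Lemma 4.2 gives $T^*\le(1+Ct_ms)(T^*-t_m)$, which is false if $CT^*s<1$.

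*One axis is responsible.* We have shown that, a.e. near 0,
$$\dddot u=\min_{\tau\ \rm leading}F_\tau(u,\dot u,\ddot u),\qquad F_\tau=\frac{J_\tau-3\tau''\dot u\ddot u-\tau'''\dot u^3}{\tau'}. \tag{7}$$
Let $u_\tau$ be the analytic solution of $\dddot u=F_\tau$ starting from rest, and let $u_\sigma$ be the least of these for small $t>0$. If $u_\tau\not\equiv u_\sigma$, then $u_\tau-u_\sigma=ct^k+\cdots$ with $c>0$ and $k\ge3$. Therefore
$$F_\tau(u_\sigma,\dot u_\sigma,\ddot u_\sigma)-\dddot u_\sigma=ck(k-1)(k-2)t^{k-3}+O(t^{k-2})>0.$$
So $u_\sigma$ solves (7). The right side of (7) is Lipschitz, hence $u=u_\sigma$ near 0. □

### 4.3 The extreme continuations at a moving point

Now let an optimal motion have $\dot u(t_0)>0$, and translate so that $t_0=0$ and $u(0)=0$. On some $[0,\delta]$, the function $q(u)$ is positive and $C^{1,1}$, that is, it has a Lipschitz derivative. We decrease $\delta$ finitely many times.

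We may assume that $h$ and the axes are analytic on $[0,\delta]$. Discard the constant axes, and change signs so that $\tau'>0$ on $(0,\delta]$. Let $k=k_\tau$ be the order of vanishing of $\tau'$ at 0. Some axis has $k=0$. By (2), each constraint on a squared velocity $p$ has the form $G[p]\le0$, where $G[p]$ is one of
$$p-h,\qquad \pm(\tau'p'+2\tau''p)-2A_\tau,\qquad \pm D_\tau p-2J_\tau p^{-1/2}.$$
The first of these, the speed constraint, and those with sign $+$ are *upper* constraints. The others are *lower* constraints.

Let $\mathcal P$ be the class of $C^{1,1}$ functions with the same value and slope as $q$ at 0. A constraint is *idle* if, for every $p\in\mathcal P$, there is $c_0>0$ with $G[p]\le-c_0u$ a.e. near 0.

**Lemma 4.4** *A constraint that is not idle appears in the table below, and $G[\gamma]=0$ for some analytic $\gamma\in\mathcal P$. For $p_1,p_2\in\mathcal P$ and $w=p_1-p_2$, the difference $G[p_1]-G[p_2]$ equals $\pm\Lambda w$ times the positive factor $1$, $\tau'/u$, or $\tau'/u^2$. The sign is $+$ for upper constraints, and the coefficients $b=b_\tau=3u\tau''/\tau'$ and $c$ are continuous up to 0.*

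| Constraint | $\Lambda w$ | Values at $u=0$ |
|---|---|---|
| speed | $w$ | |
| acceleration, $k=0$ | $uw'+cw$ | $c=0$ |
| upper acceleration, $k=1$ | $uw'+cw$ | $c=2$ |
| jerk, $k=0$ or $1$ | $u^2w''+buw'+cw$ | $b=3k,\ c=0$ |
| upper jerk, $k=2$ | $u^2w''+buw'+cw$ | $b=c=6$ |

*Proof* Except for jerk with $k=0$, $G[p]$ has an essential limit at 0 that is the same for all $p\in\mathcal P$. It is at most zero because $q$ is feasible, and the constraint is idle if it is negative. The first nonzero derivative of $\tau$ at 0 is positive, so a zero limit is possible only in the listed cases. In the last case it means $\tau'''(0)=J_\tau q(0)^{-3/2}$.

For acceleration, the difference is $\pm(\tau'w'+2\tau''w)$. For jerk it is
$$\pm D_\tau w+\kappa w,\qquad \kappa=\frac{2J_\tau}{\sqrt{p_1p_2}\,(\sqrt{p_1}+\sqrt{p_2})}=J_\tau q(0)^{-3/2}+O(u).$$
This gives the table. These formulas need only $p_1(0)=p_2(0)=q(0)$.

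For speed, take $\gamma=h$. For an axis constraint, let $P(t)$ be the cubic with the position, velocity, and acceleration of that axis at time 0. Its third derivative is taken to be 0 for an acceleration constraint and $\pm J_\tau$ for a jerk constraint. In each listed case,
$$P(t)-\tau(0)=\frac{\tau^{(k+1)}(0)}{(k+1)!}\bigl(\sqrt{q(0)}\,t\bigr)^{k+1}+\cdots.$$
Taking $(k+1)$th roots solves $\tau(u(t))=P(t)$ analytically, with $\dot u(0)^2=q(0)$. Let $\gamma(u)$ be the squared velocity of this solution. Then $G[\gamma]=0$ and $\gamma(0)=q(0)$.

It remains to compare slopes. For $k=0$ they agree because the axis accelerations do. For jerk with $k=1$ they agree because $G[\gamma]$ and $G[q]$ both tend to zero. In the three other cases, the difference formulas give
$$G[p]=C\,(q'(0)-\gamma'(0))\,u+O(u^2)\qquad(p\in\mathcal P)$$
with $C>0$. A positive coefficient contradicts the feasibility of $q$, and a negative one makes the constraint idle. □

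The finitely many analytic functions $\gamma$ are ordered on a small $[0,\delta]$. Let $\psi$ be the least among those of upper constraints, and $\varphi$ the greatest among those of lower constraints. Both exist, since the jerk constraints with $k=0$ are not idle.

**Lemma 4.5** *Near 0, we have $\varphi\le q\le\psi$, and both $\varphi$ and $\psi$ satisfy all constraints.*

*Proof* Let $w=\gamma-q$ for an upper constraint and $w=q-\gamma$ for a lower one. Then $\Lambda w\ge0$ and $w(0)=w'(0)=0$. We show that $w\ge0$. For speed this is immediate, and for acceleration $(\tau'^2w)'\ge0$.

For jerk, take $\nu=\frac12,-1,-\frac52$ when $k=0,1,2$, and put $W=uw'-\nu w$. Then
$$uw'=\nu w+W,\qquad uW'\ge ew+(1-\nu-b)W,\qquad e=\nu(1-\nu-b)-c.$$
Here $e(0)=\frac14,1,\frac14$, so $e>0$ near 0. The sum $N=w_-+W_-$ of the negative parts therefore satisfies, a.e. near 0,
$$uN'\le(\nu+e)w_-+(2-\nu-b)W_-\le\tfrac74N.$$
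So $u^{-7/4}N$ is nonincreasing. As $N=O(u^2)$, we get $N=0$. This proves $\varphi\le q\le\psi$.

Now put $\varphi$ or $\psi$ in place of $q$ in the definition of $w$. Since $\varphi\le\psi$, either $w\equiv0$ or $w=Cu^m+\cdots$ with $C>0$ and $m\ge2$. The values in the table are nonnegative, so $\Lambda w\ge0$ near 0. The idle constraints hold by definition. □

### 4.4 The exchange argument

We show that $q=\varphi$ or $q=\psi$ near 0. Put
$$X=q-\varphi\ge0,\qquad Z=\psi-q\ge0,\qquad \Delta=X+Z.$$
If $Z$ vanishes at some $u_1\in(0,\delta)$, so does $Z'$. Replacing $q$ by $\psi$ on $[0,u_1]$ then gives a feasible motion, and optimality forces $q=\psi$ there.

So assume $Z>0$ on $(0,\delta)$. Then $\Delta=Cu^m+\cdots$ with $C>0$ and $m\ge2$. Decrease $\delta$ so that
$$u\Delta'\ge1.9\,\Delta,\qquad u^2\Delta''-\tfrac1{10}(u\Delta'+\Delta)\ge\Delta. \tag{8}$$
We also require that the idle constraints satisfy $G[q]\le-c_0u$, and that $b,c\ge-\frac1{10}$ for the pairs $(q,\varphi)$ and $(\psi,q)$.

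Write the jerk constraints that are not idle as $F^-_\sigma\le q''\le F^+_\tau$. The bounds depend on $u,q,q'$, so they are continuous functions on $(0,\delta)$. Lemma 4.4 and the feasibility of $\varphi,\psi$ give
$$u^2(F^-_\sigma-\varphi'')\le-b_\sigma uX'+\tfrac1{10}X, \tag{9}$$
$$u^2(\psi''-F^+_\tau)\le-b_\tau uZ'+\tfrac1{10}Z. \tag{10}$$
Define
$$Y=uX'-\tfrac32X,\qquad \Omega=\{u\in(0,\delta):Y>0\}.$$
Two facts hold on $\Omega$.

(a) *All lower acceleration constraints are strict.* Equality would give $uX'+cX\le0$ by Lemma 4.4, contrary to $Y>0$.

(b) *If $F^-_\sigma=F^+_\tau$ at a point, then $b_\tau>b_\sigma$ there.* Indeed, adding (9) and (10) and using (8) gives $(b_\tau-b_\sigma)uX'\ge\Delta>0$.

**Lemma 4.6** *If $\delta$ is small enough, each component $(u_1,u_2)$ of $\Omega$ has a point $s\in[u_1,u_2]$ such that $q''=\max F^-_\sigma$ a.e. on $(u_1,s)$ and $q''=\min F^+_\tau$ a.e. on $(s,u_2)$.*

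*Proof* Suppose not. Then some compact interval $I\subset(u_1,u_2)$ contains sets $E_1,E_2$ of positive measure, with $E_1$ to the left of $E_2$, such that for some $\mu>0$
$$q''\ge\max F^-_\sigma+\mu\ \text{ on }E_1,\qquad q''\le\min F^+_\tau-\mu\ \text{ on }E_2.$$
By (b) and compactness, we can decrease $\mu$ so that, on $I$, $F^+_\tau-F^-_\sigma<2\mu$ implies $b_\tau>b_\sigma$. Call one of these jerk constraints *tight* at $u$ if $q''(u)$ is at distance less than $\mu$ from its bound.

Put $B_\tau=2Z'/Z+3\tau''/\tau'$ on $I$. Let $B(u)$ be the largest $B_\sigma$ among the tight lower constraints, or $\min_\tau B_\tau$ if there is none. Then $B$ is bounded and measurable. Also $B\ge B_\sigma$ for tight lower constraints, and $B\le B_\tau$ for tight upper ones. Solve
$$f'+Bf=c_11_{E_1}-c_21_{E_2}$$
from $f=0$ at the left end of $I$. The integrating factor shows that $c_1,c_2>0$ can be chosen so that $f\ge0$, $f$ vanishes at the right end, and $\int f=1$. Extend $f$ by zero. No lower constraint is tight on $E_1$, and no upper one on $E_2$. Hence
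$$f'+B_\tau f\ge0\ \text{ for tight upper constraints},\qquad f'+B_\sigma f\le0\ \text{ for tight lower ones}. \tag{11}$$

Let $\omega(u)=1-\int_0^uf$. For small $\lambda>0$, put $p=q+\lambda\omega Z$. This function lies in $\mathcal P$ and equals $q$ to the right of $I$, so it defines a motion. For each constraint,
$$G[p]=(1-\lambda\omega)G[q]+\lambda\omega G[\psi]+\mathcal E.$$
Here $\mathcal E=0$ for speed and $\mathcal E=\mp\lambda\tau'Zf$ for acceleration. For jerk,
$$\mathcal E=\mp\lambda\tau'Z(f'+B_\tau f)+R,\qquad 0\le R\le C\lambda\omega Z^2,$$
where $R$ comes from the convexity of $p^{-1/2}$.

The terms containing $f$ are $O(\lambda)$ and supported in $I$. They are nonpositive for upper acceleration constraints and, by (11), for tight jerk constraints. In all other cases, $G[q]$ is bounded away from zero at the points of $I$ concerned, by (a), idleness, or the definition of tightness. It then absorbs these terms for small $\lambda$.

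Only $R$ can therefore cause a violation. Let $\zeta=\max_{[0,\delta]}|Z'|$ and $S=\int_0^\delta\omega Z>0$. Since $\omega$ is nonincreasing,
$$\omega(u)Z(u)^2\le2\zeta\,\omega(u)\int_0^uZ\le2\zeta S.$$
So the relative violation is at most $C_1\zeta\lambda S$, while the duration falls by at least $C_2\lambda S$. The constants $C_1,C_2>0$ depend only on upper and lower bounds for $q,\psi$ and on the $J_\tau$. Lemma 4.2 gives
$$T^*\le(1+C_1\zeta\lambda S)(T^*-C_2\lambda S).$$
This is false when $C_1\zeta T^*<C_2$, which holds for small $\delta$ because $Z'(0)=0$. □

*Proof of Theorem 4.1* Keep the setting above, and let $(u_1,u_2)$ be a component of $\Omega$. We have $Y(u_1)=0$, also when $u_1=0$, and
$$uY'=u^2X''-\tfrac12uX'.$$
On $(u_1,s)$, (9) and $X<uX'$ give $uY'\le-\frac3{10}uX'<0$. Since $Y>0$ there, we must have $s=u_1$. By (10), a.e. on the component there is a $\tau$ with
$$u^2Z''\le-b_\tau uZ'+\tfrac1{10}Z. \tag{12}$$

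Suppose $u_2<\delta$, so that $Y(u_2)=0$. Just to the left of $u_2$ we have $0<uX'\le1.6\,\Delta$, and so $0<uZ'\le u\Delta'$ by (8). Then (12) and (8) give
$$uY'=u^2\Delta''-u^2Z''-\tfrac12uX'\ge0.2\,\Delta>0.$$
This contradicts $Y>0=Y(u_2)$. So $\Omega$ is empty or a single interval $(u_1,\delta)$.

Suppose $\Omega=(0,\delta)$, and put $W=uZ'-\frac32Z$. Where $W>0$, (12) gives $uW'\le-\frac3{10}uZ'<0$ a.e. As $W(0)=0$, it follows that $W\le0$, so $u^{-3/2}Z$ is nonincreasing. Since $Z=O(u^2)$, this forces $Z=0$, a contradiction.

Hence $Y\le0$ near 0. Then $u^{-3/2}X$ is nonincreasing and tends to zero at 0, so $q=\varphi$ near 0.

Thus, in every case, $q$ equals one of the functions $\gamma$ near 0. With Lemma 4.3, every time $t_0<T^*$ is the left end of a limit arc or an axis arc. Reversing the path and time preserves the problem, so every $t_0>0$ is the right end of one. Compactness of $[0,T^*]$ completes the proof. □

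The proof applies to any number of axes and any positive, continuous, piecewise analytic $h$. It therefore also covers axis velocity bounds.

### 4.5 Reduce the problem to a finite-dimensional problem

Let the path now be a $C^2$ rational spline. Below, $C$ denotes constants that are computable from the instance and independent of $K$ and $\varepsilon$.

On an axis arc, $\tau(u(t))$ is a nonconstant polynomial, so $\tau'\dot u$ has finitely many zeros. Cut an optimal motion at these zeros and at the knots. Let $K^*$ be the least resulting number of arcs. It is finite by Theorem 4.1.

On a limit arc, $dt/du=g_i^{1/4}$. Fix a rational $g_0$ with $0<g_0\le\max(g_1,g_2)$ everywhere. For a precision $\ell$, compute on each piece polynomials $\tilde g_i$ and $\pi_i$ such that:

- $|\tilde g_i-g_i|\le2^{-\ell}$;
- $\pi_i-g_i^{1/4}$ and its first two derivatives have modulus at most $2^{-\ell}$ wherever $g_i\ge g_0$.

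They are obtained by composing truncations of the sine, cosine, geometric, and binomial series. On the ranges concerned, these series and their derivatives converge geometrically. So the degrees, bit sizes, and computing time are $(C\ell)^{O(1)}$.

Put $\varepsilon'=\varepsilon/4$. A *candidate* has nodes $0=u_0<\dots<u_k=1$ with $k\le K$, durations $T_j>0$, and cubic polynomials $P_j$. It also has values $(v_j,a_j)$ of $(\dot u,\ddot u)$ at the nodes, which are zero at both ends. Each $[u_{j-1},u_j]$ lies in one piece and has one of seven types.

- *Axis type $\tau$.* Here $\tau'\ne0$ on $(u_{j-1},u_j)$, $\dot P_j\ne0$ on $(0,T_j)$, $P_j(0)=\tau(u_{j-1})$, and $P_j(T_j)=\tau(u_j)$. The equation $\tau(u)=P_j(t)$ defines an increasing $u(t)$.
- *Limit type $i$.* Here $dt/du=\pi_i(u)+P_j(u)>0$ on the closed interval, and $T_j$ is its integral.

In both cases $\dot u,\ddot u,\dddot u$ are rational in $t$, $u$, and the parameters. Inside each arc we require, for both $i$ and all axes,
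$$\dot u^4\tilde g_i\le1+\varepsilon',\qquad|\ddot\tau|\le(1+\varepsilon')A_\tau,\qquad|\dddot\tau|\le(1+\varepsilon')J_\tau. \tag{13}$$
For a limit type, the node values are imposed by equations. For an axis type, they are imposed with one more unknown $M_j$ by
$$|\dot u-v_{j-1}|+|\ddot u-a_{j-1}|\le M_jt,\qquad|\dot u-v_j|+|\ddot u-a_j|\le M_j(T_j-t).$$
A candidate is thus $C^2$, and (13) bounds $\dddot u$, so it is a motion. For fixed pieces and types, the existence of a candidate with $\sum T_j\le T$ is a sentence with $O(K)$ existential variables and the two universal variables $t,u$.

**Algorithm 4.7 (VPJ_FA)**

**Input:** A regular $C^2$ rational spline, the machine parameters, $K$, and $\varepsilon$.

**Output:** A feasible motion and a rational upper bound for its duration.

1. Compute rationals $0<T_-\le T^*\le T_+$, from an upper bound for $h$ and from one slow feasible motion.
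2. Compute $\tilde g_i,\pi_i$ with $\ell=\lceil\log_2(1/\varepsilon)\rceil+C$.
3. Bisect on $T\in[T_-,2T_+]$ down to an interval of length $\varepsilon'T_-$. At each step, use Fact B, for all choices of pieces and types, to seek a candidate of duration at most $T$.
4. Return the last candidate found and its bound $T$, both dilated by $1+\varepsilon'$. If there is none even for $T=2T_+$, return the slow motion.

**Theorem 4.8** *For a regular $C^2$ rational spline, Algorithm 4.7 returns a motion satisfying (3)–(5) in $(CK\log(1/\varepsilon))^{O(K)}$ bit operations, where $C$ depends on the instance. If $K\ge K^*$, then for every $\varepsilon\in(0,1/2]$ the returned bound on its duration is at most $(1+\varepsilon)T^*$.*

*Proof* The choice of $\ell$ ensures $\max g_i\le(1+\varepsilon')\max\tilde g_i$. So (13) gives $\dot u^2\le(1+\varepsilon')h$, and the output is feasible by Lemma 4.2.

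There are at most $K(7n)^K$ choices of pieces and types. Each gives $O(K)$ inequalities of degree and bit size $(C\ell)^{O(1)}$, so Fact B yields the cost.

Let $K\ge K^*$, and take an optimal motion with $K^*$ arcs. Keep its axis arcs. On a limit arc, let $P_j$ be the cubic Hermite interpolant of $e=g_i^{1/4}-\pi_i$ at the two ends. This interpolation reproduces linear functions, so $\|P_j\|_{C^2}=O(\|e\|_{C^2})$ with an absolute constant on every interval of length at most one.

The new function $dt/du$ is therefore within $O(2^{-\ell})$ of the old one in $C^2$. It has the same value and slope at the ends, so the values $(v_j,a_j)$ are unchanged. The duration and the constrained quantities depend smoothly on $dt/du$ and its first two derivatives, so they change by at most $C2^{-\ell}$.

This gives a candidate of duration at most $(1+\varepsilon')T^*$. Bisection and dilation each cost another factor $1+\varepsilon'$, and $(1+\varepsilon')^3\le1+\varepsilon$. □

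## 5 Choice of the number of arcs

The proof of Theorem 4.1 uses compactness and gives no value for $K^*$. The convergence rate can still be attained without knowing it.

**Corollary 5.1** *There is one algorithm which, given a regular $C^2$ rational spline and the machine parameters, outputs a sequence of feasible motions with the following property. There are $\vartheta>0$ and $N_0$, depending on the instance, such that after $N\ge N_0$ bit operations the current motion has duration at most $(1+e^{-N^\vartheta})T^*$.*

*Proof* For each $K$, run Algorithm 4.7 with $\varepsilon=2^{-1},2^{-2},\dots$ in turn. Interleave these processes, giving the $K$th a share $2^{-K}$ of the steps, and keep the motion with the least duration bound. The process with $K=K^*$ completes $\varepsilon=2^{-j}$ within $C'j^{O(K^*)}$ steps in total, where $C'$ depends on the instance. □

## 6 Conclusion

In this paper, the grid in five-axis velocity planning along regular rational splines is replaced by closed-form arcs. Under confined acceleration, the continuous problem on a $C^1$ path is solved with exact feasibility, at a cost linear in $n$ and polynomial in $d$, $L$, $\Theta$, and $\log(1/\varepsilon)$.

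Under confined jerk, every optimal motion on a regular, piecewise analytic $C^2$ path has finitely many arcs. For each fixed spline instance, the global optimum is therefore approximated at polylogarithmic cost, with an exponent depending on the instance. An effective bound for $K^*$, which would give a stopping rule, remains open.
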